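# The Communication Cost of Online Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online matrix game, two players face adversarially changing payoff matrices and try to keep their cumulative payoff close to the value of the sum of the matrices. The bandit algorithm of Cardoso, Wang and Xu makes this gap, the SP-Regret, sublinear, but its players tell each other every decision. We determine how much communication is needed against an adaptive adversary. If the players exchange $K\le T^{3/4}$ bits in $T$ rounds and the adversary can read them, the optimal SP-Regret is $\Theta(T/K^{1/3})$. If each player also observes its whole payoff vector, the optimal rate is $\Theta(T\sqrt{\ln K/K})$ for $K\le T^{2/3}$. Hiding the messages from the adversary gives the same improvement when $K$ is polynomial in $T$. Without communication, every pair of algorithms has linear SP-Regret. The lower bounds hold for $2\times2$ games, even though the players share public randomness and may try to signal through the payoffs.

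## 1 Introduction

This paper concerns the coordination needed to play an *Online Matrix Game* (OMG), the bilinear case of the online saddle point problem of Cardoso, Wang and Xu [1]. In round $t$, player 1 picks a row $i_t$, player 2 picks a column $j_t$, and an adversary picks $A_t\in[-1,1]^{d_1\times d_2}$. Write $\operatorname{val}(U)=\min_x\max_y x^\top Uy$, where $x$ and $y$ range over probability vectors. The players cooperate to minimize

$$
\mathsf{SP\text{-}Regret}(T)=\Big|\sum_{t=1}^T A_t(i_t,j_t)-\operatorname{val}\Big(\sum_{t=1}^T A_t\Big)\Big|.
$$

Two results of [1] suggest that this objective requires joint play. First, no pair of algorithms with sublinear individual regrets achieves sublinear SP-Regret. Second, the bandit algorithm of [1], which has an $\tilde O(T^{5/6})$ guarantee against an adaptive adversary, assumes that the players share all their decisions. This takes $\Theta(T)$ bits. We ask how far that assumption can be weakened.

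It is not obvious that any messages are needed. The players see the same payoff, so each can use its actions to signal to the other. A lower bound has to account for this free channel.

### 1.1 Main Contributions

For fixed $d_1,d_2\ge2$ and a total budget of $K\geq2$ bits, we obtain the following minimax rates.

| Feedback | Messages | Minimax SP-Regret | Range |
|---|---|---|---|
| Bandit | Public | $\Theta(T/K^{1/3})$ | $K\le T^{3/4}$ |
| Own payoff vector | Public or private | $\Theta(T\sqrt{\ln K/K})$ | $K\le T^{2/3}$ |
| Bandit | Private | $\Theta(T\sqrt{\ln K/K})$ | $T^{\delta}\le K\le T^{2/3}$, fixed $\delta>0$ |

The algorithm of [1] belongs to the first row. There, expected SP-Regret of order $T^{5/6}$ takes $\Theta(\sqrt T)$ bits, and order $T^{3/4}$ takes $\Theta(T^{3/4})$ bits. For $K=0$ we prove an impossibility result for all pairs of algorithms, whether or not they have small individual regret.

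The main new ingredient is an adversary that removes the free channel. It forecasts the players' actions and subtracts the forecast payoff from every entry. This leaves SP-Regret unchanged, but erases every signal that the adversary can anticipate. It then hides a parameter in the interaction between the two actions, where neither player can detect it alone.

## 2 Literature Review

SP-Regret was introduced in [1] and studied for matrix games in [2]. Zhang et al. [3] and Vyas and Bullins [4] propose other benchmarks for changing games, and [4] extends the incompatibility with individual regret to strongly convex-concave payoffs. We know of no earlier bound on SP-Regret in terms of communication.

Limits of uncoupled play in a fixed general-sum game are given by Hart and Mas-Colell [5] and Babichenko and Rubinstein [6]. Signaling through feedback is a central tool in adversarial multiplayer bandits [7, 8]. Gan [8] uses the fact that an adversary who blocks signals by zeroing rewards also removes the regret it could cause. Our adversary blocks signals without changing the regret. Its forecasts follow the entropy method for repeated games with limited secret randomness [9].

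Our lower bounds end in a reduction to distributed correlation testing. The information-theoretic method for that problem is due to Hadar, Liu, Polyanskiy and Shayevitz [10], and Liu [11] treats sparse Bernoulli sources. Lemma 5 is a version of their inequalities, which we prove using the cut-and-paste identity of [12]. Our algorithms combine SP-RFTL from [1] with the set-shrinking protocol of Håstad and Wigderson [13].

## 3 Preliminaries

Each round has four steps.

1. A fresh public random string is shown to the players and the adversary.
2. The players exchange bits, at most $K$ over the whole game.
3. The adversary chooses $A_t$ while the players choose $i_t$ and $j_t$.
4. Both players observe $r_t=A_t(i_t,j_t)$. This is *bandit feedback*. Under *vector feedback*, player 1 also observes the vector $A_te_{j_t}$ and player 2 observes $A_t^\top e_{i_t}$.

Neither player is shown the other's action. The *common history* consists of the public strings, bits and payoffs so far. As usual in communication complexity, it determines who speaks next and when a conversation ends. A player's *own history* also includes its actions and observations. Private coins are free. By conditioning, we may describe a strategy by the law of its next bit or action given its own history.

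The adversary knows the strategies and, as in [1], sees all earlier actions. On a *public channel* it also sees the bits. On a *private channel* it sees nothing of the conversation. The minimax SP-Regret is the infimum over strategies of the supremum over adversaries of $\mathbb E\,\mathsf{SP\text{-}Regret}(T)$. The bandit guarantee in [1] has the expectation inside the absolute value, and we return to that criterion in Theorem 3.

We write $D$ for relative entropy and $I$ for mutual information, both in nats. The divergence between Bernoulli laws is $\operatorname{kl}(z,p)$. The Hellinger distance $h$, defined by $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, satisfies $h^2\le D$. For $p\le\gamma\le e^{-4}$ and $z\in[0,1]$,

$$
(z-p)^2\,\mathbb I[z\le\sqrt\gamma]+z\,\mathbb I[z>\sqrt\gamma]\le\frac{4\operatorname{kl}(z,p)}{\ln(1/\gamma)}. \tag{1}
$$

The two cases follow from $\operatorname{kl}(z,p)\ge (z-p)^2/(2\max\{z,p\})$ and $\operatorname{kl}(z,p)\ge z\ln(z/p)-z$.

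Constants in Section 4 may depend on $d_1,d_2$. Those in Section 5 are absolute.

## 4 Online Matrix Games with Limited Communication

### 4.1 The Algorithm

Let $\psi(x)=\sum_i x_i\ln x_i$ and

$$
F(U)=\min_x\max_y\big\{x^\top Uy+(\psi(x)-\psi(y))/\eta\big\}.
$$

> **Algorithm 1 (Block SP-RFTL).** Given an integer $N$, set $\eta=N/T$ and divide the horizon into $N^2$ blocks whose lengths $n_k$ differ by at most one. In block $k$:
>
> 1. Compute the saddle point $(x_k,y_k)$ defining $F(B_1+\dots+B_{k-1})$.
> 2. Draw actions independently from $x_k$ and $y_k$, except in rounds flagged for exploration.
> 3. Form a common estimate $B_k$ of the sum of the block's matrices, as in Section 4.2.
>
> If the bit budget runs out, play arbitrarily.

**Theorem 1.** *For $K\ge2$ and a suitable $N$, the expected SP-Regret of Algorithm 1 is*

- *(a) $O(T/K^{1/3})$ with bandit feedback and a public channel, if $K\le T^{3/4}$;*
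- *(b) $O(T\sqrt{\ln K/K})$ with vector feedback and a public channel, if $K\le T^{2/3}$;*
- *(c) $O(T\sqrt{\ln T/K})$ with bandit feedback and a private channel, if $K\le T^{2/3}$.*

We need two lemmas. The first is the SP-RFTL guarantee when the regularizer is added only once. Here $\|B\|_\infty$ is the largest absolute entry of $B$.

**Lemma 1.** *For any matrices $B_k$,*

$$
\Big|\sum_kx_k^\top B_ky_k-\operatorname{val}\Big(\sum_kB_k\Big)\Big|\le\frac{\ln(d_1d_2)}\eta+\frac\eta2\sum_k\|B_k\|_\infty^2.
$$

*Proof.* Let $(x,y)$ be the saddle point defining $F(U)$. Fixing $y$ and using the strong convexity of $\psi$ in $\|\cdot\|_1$ gives

$$
F(U+B)-F(U)\ge\min_{x'}\Big\{x'^\top By+\frac{\|x'-x\|_1^2}{2\eta}\Big\}\ge x^\top By-\frac\eta2\|B\|_\infty^2.
$$

Fixing $x$ gives the corresponding upper bound. Now sum over $k$ and use $-\ln d_1\le\eta(F-\operatorname{val})\le\ln d_2$. ∎

### 4.2 Estimates for the Payoff Matrices

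**Lemma 2.** *Assume $N^4\le T$ in case (a), and $N^3\le T$ in cases (b) and (c). Ignoring the bit budget, the players can arrange the following.*

1. *Each round is flagged with probability at most $2/N$, independently of earlier play and of $A_t$.*
2. *The matrices $B_k-\sum_{t\in\text{block }k}A_t$ are martingale differences, and $\mathbb E\|B_k\|_F^2=O(T^2/N^4)$.*
3. *The numbers of bits used in different blocks are independent. Each has $L^2$ norm $O(c_N)$, where $c_N$ is $N$ in (a), $\ln(2N)$ in (b), and $\ln T$ in (c).*

*Proof.* **(a)** Each player privately flags each round with probability $1/N$ and plays uniformly in its flagged rounds. After the block, public coins select a uniformly random set $\Omega$ of $N^2$ of its rounds. Let $S_1,S_2\subseteq\Omega$ be the rounds flagged by the respective players, and set

$$
B_k=n_kd_1d_2\sum_{t\in S_1\cap S_2}r_te_{i_t}e_{j_t}^\top.
$$

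After averaging over $\Omega$, round $t$ contributes $N^2d_1d_2\,\mathbb I[\text{both flag }t]\,r_te_{i_t}e_{j_t}^\top$. Given earlier play and $A_t$, this has mean $A_t$. Moreover, $|S_1\cap S_2|$ is binomial with mean one. This proves property 2.

To find the intersection, the players alternate for $2\lceil\log_2N\rceil$ turns. In each turn, public coins give a fresh sequence of uniformly random subsets of $\Omega$. The speaker names the first one that contains its current set, and the listener intersects its own set with it. If the speaker's set has size $s$, the index is geometric with mean $2^s$. Its prefix-free encoding therefore has length $O(s+1)$ in $L^2$.

Common elements always survive. Every other element of the listener's set survives independently with probability $1/2$. After $2l$ turns, each set size is thus binomial with mean at most $1+N2^{-l}$. At the end, both players list their remaining rounds and the actions taken there, using $O(\ln(2N))$ bits per element. By Minkowski's inequality, the total length is $O(N)$ in $L^2$.

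**(b)** Only player 2 flags rounds, again with probability $1/N$, and now $|\Omega|=N$. It lists $S_2$ and its actions there. For each listed round, player 1 returns an unbiased rounding $\hat c_t\in\{\pm1\}^{d_1}$ of $A_te_{j_t}$. Set $B_k=n_kd_2\sum_{t\in S_2}\hat c_te_{j_t}^\top$. Unbiasedness follows as in (a). The other bounds hold because $|S_2|$ is binomial with mean one.

**(c)** Before the block, player 1 flags each round independently with probability $\nu=N^2/T\le1/N$. It assigns a uniformly random matrix entry to each flagged round and sends the list. The players play those entries and set $B_k=(d_1d_2/\nu)\sum_{t\text{ flagged}}r_te_{i_t}e_{j_t}^\top$. The channel is private and earlier play does not depend on later flags, so the estimate is unbiased. The number of flags is binomial with mean at most two, and each costs $O(\ln T)$ bits. ∎

*Proof of Theorem 1.* First ignore the budget, and imagine that the last block is also estimated. By property 1, the realized payoff differs from $\sum_k\sum_{t\in\text{block }k}x_k^\top A_ty_k$ by $O(T/N+\sqrt T)$ in expected absolute value. By property 2, replacing the block sums by $B_k$ changes this quantity by $O(T/N)$ in $L^2$. The same holds for the cumulative value, because $\operatorname{val}$ is 1-Lipschitz in $\|\cdot\|_\infty$. Lemma 1 now gives expected SP-Regret $O(T/N)$.

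By property 3 and Chebyshev's inequality, for a large constant $C$ the players use more than $CN^2c_N$ bits with probability at most $N^{-2}$. Enforcing this budget therefore costs at most $2T/N^2$. Take the largest $N$ with $CN^2c_N\le K$. The stated ranges of $K$ imply the hypotheses of Lemma 2. If no such $N$ exists, the trivial bound $2T$ suffices. ∎

**Remark.** Against an oblivious adversary, the flags in (c) can be read from the public strings, and no messages are needed. Adaptivity is thus essential to the next section.

## 5 Relationship between SP-Regret and Communication

**Theorem 2.** *There are constants $c,T_0>0$ such that, for $d_1,d_2\ge2$, $T\ge T_0$ and $2\le K\le T^{3/4}$, the minimax SP-Regret is at least*

- *(a) $cT/K^{1/3}$ with bandit feedback and a public channel;*
- *(b) $cT\sqrt{\ln K/K}$ with either feedback and either channel.*

Theorems 1 and 2 give the table in Section 1.1.

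The adversary works in three phases. The first makes one entry the equilibrium. The second hides a parameter $\vartheta$ in the opposite entry, while the threat of ending the game forces the players to explore rarely. The third makes the opposite entry the equilibrium, so the players must have learned $\vartheta$. We show that the whole interaction is no more useful for this than a short conversation about sparse, weakly correlated bits.

It suffices to treat $2\times2$ games, since further actions can be duplicates. We label rows and columns by $\{0,1\}$. For (b), it suffices to treat vector feedback with a private channel.

### 5.1 The Adversary

Fix the players' strategies. Let $p_t^*$ and $q_t^*$ be their probabilities of playing 1 in round $t$, given their own histories.

**Lemma 3.** *The adversary can compute forecasts $p_t$ and $q_t$, which are functions of the own histories of players 1 and 2 respectively, such that*

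$$
\sum_t\mathbb E\operatorname{kl}(p_t^*,p_t)\le K,\qquad \sum_t\mathbb E\operatorname{kl}(q_t^*,q_t)\le K.
$$

*These bounds hold however the observations are generated. On a public channel, $p_t=p_t^*$ and $q_t=q_t^*$.*

*Proof.* On a public channel the adversary knows both histories. On a private channel it knows everything in them except the bits. For $m\in\{0,1\}^K$, let $p_t^m$ be player 1's probability of playing 1 if the bits so far had been the initial bits of $m$. Let $p_t$ be the average of the $p_t^m$, weighted by the likelihoods they assign to $i_1,\dots,i_{t-1}$.

The true conversation, padded to length $K$, has $p_t^m=p_t^*$ for all $t$. Hence the likelihood of the actions under $(p_t)$ is always at least $2^{-K}$ times their likelihood under $(p_t^*)$. Take logarithms and expectations. Player 2 is treated in the same way. ∎

Let $n=\lfloor T/7\rfloor$. Fix $0<\theta\le1/12$, $0<\gamma\le e^{-8}$ and $\vartheta\in\{0,\theta\}$. The phases have the following parameters, and all later matrices are zero.

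| Phase | Length | $\sigma_t$ | $\tau_t$ | $\vartheta_t$ |
|---|---|---|---|---|
| I | $2n$ | $+1$ | $-1$ | $0$ |
| II | $n$ | $+1$ | $+1$ | $\vartheta$ |
| III | $4n$ | $-1$ | $+1$ | $0$ |

Define

$$
u_t(i)=(i-p_t)\,\mathbb I[p_t\le\gamma],\qquad v_t(j)=(j-q_t)\,\mathbb I[q_t\le\gamma].
$$

In each round the adversary chooses one of three types uniformly and draws $A_t\in\{\pm1\}^{2\times2}$.

- **Type 1.** Each row is constant. The two row values are independent, and row $i$ has mean $\sigma_t(i-p_t)$.
- **Type 2.** Each column is constant. The two column values are independent, and column $j$ has mean $\tau_t(j-q_t)$.
- **Type 3.** The matrix has density $1+\vartheta_t\sum_{i,j}A(i,j)u_t(i)v_t(j)$ with respect to the uniform law.

Put $S=\sum_{t\in\mathrm{II}}(i_t+j_t)$ and $Z=\sum_{t\in\mathrm{III}}(j_t-i_t)$. The next lemma says that low regret limits exploration and turns $Z$ into an estimate of $\vartheta$.

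**Lemma 4.** *Suppose the expected SP-Regret is at most $\varepsilon T$ against every adversary, where $\varepsilon\ge T^{-1/2}$ and $T\ge48$. Then*

$$
\mathbb ES\le400\varepsilon n,\qquad
\mathbb E|Z-2n-\vartheta n|\le200\varepsilon n+\frac\vartheta\gamma\,\mathbb E\sum_{t\in\mathrm{II}}(p_t+q_t).
$$

*Proof.* Let $C_t(i,j)=\sigma_ti+\tau_tj+\vartheta_tu_t(i)v_t(j)$. The conditional mean of $A_t$ is $C_t/3$ plus a constant matrix, and constant matrices do not affect SP-Regret. For $l=1,2,3$, define

$$
\Delta_l=\sum_t C_t(i_t,j_t)-\operatorname{val}\Big(\sum_t C_t\Big),
$$

where the sums run through the end of phase $l$.

The adversary could switch to zero matrices after any phase. By martingale orthogonality, replacing the matrices by their conditional means changes the payoff by at most $\sqrt T$, and the value by at most $2\sqrt T$, in expected absolute value. Therefore

$$
\mathbb E|\Delta_l|\le3(\varepsilon T+3\sqrt T)\le100\varepsilon n.
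$$

Let $G(i,j)=\vartheta\sum_{t\in\mathrm{II}}u_t(i)v_t(j)$, so that $\|G\|_\infty\le n/4$. After the three phases, the $(i,j)$ entry of $\sum_t C_t$ is

$$
2n(i-j),\qquad 3ni-nj+G(i,j),\qquad -ni+3nj+G(i,j).
$$

Both players have dominant actions in each of these games. The values are $0$, $G(0,0)$ and $2n+G(1,1)$. Hence

$$
\Delta_2-\Delta_1=S+\vartheta\sum_{t\in\mathrm{II}}\big[u_t(i_t)v_t(j_t)-u_t(0)v_t(0)\big]\ge S-2\theta S\ge S/2,
$$

which proves the first claim. Similarly,

$$
\Delta_3-\Delta_2=Z-2n-\vartheta\sum_{t\in\mathrm{II}}(1-p_t-q_t)\,\mathbb I[p_t\le\gamma,\ q_t\le\gamma].
$$

Each summand lies between $1-(p_t+q_t)/\gamma$ and $1$. This proves the second claim. ∎

### 5.2 An Information Inequality

For $\lambda\le1/2$, let $\pi_\lambda$ be the Bernoulli law with mean $\lambda$, and let $\phi_\lambda(a)=(a-\lambda)/(1-\lambda)$. Thus $|\phi_\lambda|\le1$, and $\phi_\lambda$ has mean zero under $\pi_\lambda$. A *pair with biases $(\lambda,\lambda')$ and strength $\kappa$* is a pair of bits with law

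$$
\pi_\lambda(a)\,\pi_{\lambda'}(b)\,\big(1+\kappa\,\phi_\lambda(a)\phi_{\lambda'}(b)\big).
$$

**Lemma 5.** *Let $\lambda\le e^{-4}$. Let $(X_t,Y_t)$ be finitely many independent pairs, with biases in $\{(\lambda,\lambda),(1/2,\lambda),(\lambda,1/2)\}$ and strengths of absolute value at most $\bar\kappa\le1/4$. Two parties holding $X$ and $Y$ run a private-coin protocol with transcript $\Pi$. Let $P$ be the law of $\Pi$, and let $P_0$ be its law when all strengths are zero. Then*

$$
D(P\|P_0)\le C\bar\kappa^2\,w\,I(X,Y;\Pi),\qquad w=1/\ln(1/\lambda).
$$

*If all biases are $(\lambda,\lambda)$, the bound holds with $w=\lambda$.*

*Proof.* **Reduction to one pair.** With zero strengths, $X$ and $Y$ are independent given $\Pi$. The divergence between the two joint laws of $(X,Y,\Pi)$ is $I(X;Y)$. The chain rule therefore gives $I(X;Y)\ge D(P\|P_0)+I(X;Y\mid\Pi)$. Put $W_t=(\Pi,X_{<t},Y_{>t})$. Expanding $I(X;Y\mid\Pi)$ by the chain rule and dropping nonnegative terms, we obtain

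$$
D(P\|P_0)\le\sum_t\big[I(X_t;Y_t)-I(X_t;Y_t\mid W_t)\big]. \tag{2}
$$

Independence of the pairs gives $I(X_t;W_t\mid Y_t)\le I(X_t;\Pi\mid X_{<t},Y)$, and symmetrically for $Y_t$. Hence

$$
\sum_t\big[I(X_t;W_t\mid Y_t)+I(Y_t;W_t\mid X_t)\big]\le2I(X,Y;\Pi). \tag{3}
$$

It remains to bound each summand of (2) by $C\bar\kappa^2w$ times the corresponding summand of (3).

**One pair.** Write $(a,b,W)=(X_t,Y_t,W_t)$. Let $\kappa$ be the strength, and let $f,g$ be the two $\phi$ factors. The probability of a transcript is a function of $X$ times a function of $Y$. Averaging over $X_{>t}$ and $Y_{<t}$ preserves this form. So the law of $W$ given $(a,b)$ factors as $Q_{ab}(\cdot)=Q'_a(\cdot)Q''_b(\cdot)$.

A subscript $0$ refers to independent $a,b$ with the same marginals and the same kernel $Q$. Under that law, $a$ and $b$ are also independent given $W$. Define

$$
\alpha=\mathbb E_0[f\mid W],\quad \alpha_2=\mathbb E_0[f^2\mid W],\quad \beta=\mathbb E_0[g\mid W],\quad \beta_2=\mathbb E_0[g^2\mid W].
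$$

The true law of $W$ has density $1+\kappa\alpha\beta$ with respect to its law under $\mathbb E_0$. The true conditional means of $f$ and $g$ are

$$
m=\frac{\alpha+\kappa\alpha_2\beta}{1+\kappa\alpha\beta},\qquad m'=\frac{\beta+\kappa\beta_2\alpha}{1+\kappa\alpha\beta}.
$$

Apply the variational formula for relative entropy, given $W$, with test function $\ln(1+\kappa fg)$. This function has mean $I(a;b)$, so $I(a;b\mid W)\ge I(a;b)-\mathbb E\ln(1+\kappa mm')$. Since $\mathbb E_0[\alpha\beta]=\mathbb E_0[fg]=0$, it follows that

$$
\begin{aligned}
I(a;b)-I(a;b\mid W)&\le\kappa\big(\mathbb E[mm']-\mathbb E_0[\alpha\beta]\big)\\
&=\kappa^2\,\mathbb E_0\frac{\beta_2\alpha^2+\alpha_2\beta^2-\alpha^2\beta^2+\kappa\alpha_2\beta_2\alpha\beta}{1+\kappa\alpha\beta}
\le2\kappa^2V,
\end{aligned}
$$

where $V=\mathbb E_0[\beta_2\alpha^2+\alpha_2\beta^2]$.

Let $J_a=I_0(a;W)=I_0(a;W\mid b)$, and define $J_b$ likewise. We have

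$$
I(a;W\mid b)=\min_{R_0,R_1}\sum_{a,b}\Pr(a,b)\,D(Q_{ab}\|R_b).
$$

Since $\Pr(a,b)\ge\frac34\Pr_0(a,b)$, this gives $J_a\le\frac43I(a;W\mid b)$, and similarly for $J_b$. It now suffices to prove $V\le Cw(J_a+J_b)$.

**Biases $(\lambda,\lambda)$.** For each value of $b$, Bayes' rule gives

$$
\mathbb E_0[\alpha^2\mid b]=\sum\frac{\lambda^2(Q_{1b}-Q_{0b})^2}{\lambda Q_{1b}+(1-\lambda)Q_{0b}}\le2\lambda\,h^2(Q_{1b},Q_{0b}),
$$

where the sum is over the values of $W$.

Put $h_a=h(Q_{00},Q_{10})$ and $h_b=h(Q_{00},Q_{01})$. The factorization of $Q$ implies $h(Q_{00},Q_{11})=h(Q_{01},Q_{10})\le h_a+h_b$. So all squared distances among the four laws are at most $8(h_a^2+h_b^2)$. We also have $\mathbb E_0[\beta_2\alpha^2]=\mathbb E_0[g^2\alpha^2]$ and $\mathbb E_0g^2\le2\lambda$. Treating the other term of $V$ symmetrically, we get $V\le64\lambda^2(h_a^2+h_b^2)$.

Keep only the terms with $b=0$ in $I_0(a;W\mid b)$. Then $D\ge h^2$ and the triangle inequality give $J_a\ge\lambda(1-\lambda)h_a^2/2\ge\lambda h_a^2/4$. Likewise $J_b\ge\lambda h_b^2/4$. Therefore $V\le256\lambda(J_a+J_b)$. This covers both choices of $w$, since $\lambda\le1/\ln(1/\lambda)$.

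**Biases $(1/2,\lambda)$.** Let $z=\Pr_0(b=1\mid W)$, so that $J_b=\mathbb E_0\operatorname{kl}(z,\lambda)$. We have $\beta^2\le4(z-\lambda)^2$ and $\beta_2\le z+\sqrt\lambda$. Pinsker's inequality gives $\mathbb E_0\alpha^2\le2J_a$. By (1),

$$
V\le2\sqrt\lambda\,\mathbb E_0\alpha^2+\mathbb E_0\big[z\,\mathbb I[z>\sqrt\lambda]\big]+4\,\mathbb E_0(z-\lambda)^2\le\frac{20(J_a+J_b)}{\ln(1/\lambda)}.
$$

The case $(\lambda,1/2)$ is symmetric. ∎

### 5.3 Reduction to a Communication Problem

Round each of $\sum_{t\in\mathrm{III}}j_t$ and $\sum_{t\in\mathrm{III}}i_t$ down to a multiple of $\theta n/8$, and let $\hat Z$ be their difference. Let $\mathcal E$ be the event $\{\hat Z>2n+\theta n/2\}$. Write $\Pr_\vartheta$ for probability against the adversary with parameter $\vartheta$.

**Lemma 6.** *For any strategies using at most $K$ bits,*

$$
\big(\Pr\nolimits_\theta(\mathcal E)-\Pr\nolimits_0(\mathcal E)\big)^2\le C\theta^2\,\omega\,\big(K+\ln(1/\theta)\big).
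$$

*Here $\omega=\gamma$ for bandit feedback with a public channel, and $\omega=1/\ln(1/\gamma)$ for vector feedback with a private channel.*

*Proof.* Take $\lambda=\gamma$ in the first setting and $\lambda=\sqrt\gamma$ in the second.

In a type 3 round with actions $(i,j)$, put $r=A_t(i,j)$, $s_1=A_t(1-i,j)$ and $s_2=A_t(i,1-j)$. Relative to independent fair signs, these variables have density

$$
1+\vartheta_t\big[r\,u_t(i)v_t(j)+s_1u_t(1-i)v_t(j)+s_2u_t(i)v_t(1-j)\big]. \tag{4}
$$

Under vector feedback, player 1 sees $(r,s_1)$ and player 2 sees $(r,s_2)$. Under bandit feedback, we average out $s_1,s_2$, and only the first term in the bracket remains.

**Step 1: centering.** Define

$$
u_t^*(i)=(i-p_t^*)\,\mathbb I[p_t\le\gamma,\ p_t^*\le\lambda],
$$

and define $v_t^*$ likewise. In the *centered process*, the factors $u_t(i)$ and $v_t(j)$ in (4) are replaced by $u_t^*(i)$ and $v_t^*(j)$. The factors $u_t(1-i)$ and $v_t(1-j)$ stay as they are. On a public channel, or when $\vartheta=0$, this is the original process.

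On a private channel, $u_t-u_t^*$ vanishes if $p_t>\gamma$. Otherwise, the conditional second moment of $u_t(i_t)-u_t^*(i_t)$ equals $(p_t^*-p_t)^2$ if $p_t^*\le\lambda$, and is at most $2p_t^*$ if $p_t^*>\lambda$. By (1) and Lemma 3,

$$
\sum_t\mathbb E\big(u_t(i_t)-u_t^*(i_t)\big)^2\le\frac{8K}{\ln(1/\gamma)},
$$

and the same holds for $v$.

The original and centered densities are at least $3/4$. They differ by at most $2\theta(|u_t(i)-u_t^*(i)|+|v_t(j)-v_t^*(j)|)$. We apply the chain rule over rounds and bound each relative entropy by the $\chi^2$ divergence. The laws of the players' histories in the two processes then have divergence at most

$$
C\theta^2K/\ln(1/\gamma). \tag{5}
$$

**Step 2: simulation.** We produce the centered process by a protocol of the kind in Lemma 5. Each party runs one player's strategy and computes that player's forecast. The parties send the original messages, and public coins choose the type of each round.

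In a type 1 round, the parties draw their actions. Party 1 then draws the two row values and announces $r_t$, which determines everything that player 2 observes. Type 2 is symmetric.

Type 3 rounds need no messages. Suppose a party must draw data $o$ from a law $\mu$, and $\xi(o)\in[-\ell/(1-\ell),1]$ has mean zero. The rule

$$
\Pr(a=1\mid o)=\ell+(1-\ell)\,\xi(o)
$$

couples $o$ with a bit $a\sim\pi_\ell$ so that $\mathbb E[\phi_\ell(a)\mid o]=\xi(o)$. A party holding $a$ can draw $o$ from its conditional law. If both parties do this with a fresh pair of strength $\kappa$, their data have joint law $\mu(o)\mu'(o')(1+\kappa\,\xi(o)\xi'(o'))$.

We take $o=(i,s_1)$ and $o'=(j,s_2)$, where the actions have means $p_t^*,q_t^*$ and the signs are independent and fair. The payoff $r$ is a public fair sign. Under vector feedback, public coins select one line of the following table uniformly.

| $\xi$ | $\xi'$ | Biases | Strength |
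|---|---|---|---|
| $u_t^*(i)$ | $v_t^*(j)$ | $(\lambda,\lambda)$ | $3\vartheta_tr$ |
| $s_1u_t(1-i)$ | $v_t^*(j)$ | $(1/2,\lambda)$ | $3\vartheta_t$ |
| $u_t^*(i)$ | $s_2v_t(1-j)$ | $(\lambda,1/2)$ | $3\vartheta_t$ |

Each function has mean zero, lies in the required range, and is known to the party using it. The average of the three laws is exactly the centered version of (4). Under bandit feedback we use only the first line, with strength $\vartheta_tr$.

At the end, the parties announce their rounded sums using $O(\ln(1/\theta))$ bits. The transcript $\Pi$ then determines $\mathcal E$.

**Step 3: information.** Condition on all public coins. The pairs $(X_t,Y_t)$ are then independent, with fixed biases and with strengths of absolute value at most $3\theta$. All strengths vanish when $\vartheta=0$.

By the chain rule and convexity, $I(X,Y;\Pi)$ is at most the expected sum, over transmitted bits, of the divergence of each bit from a fair coin. In these divergences we may condition on $X,Y$ and on both simulated histories. Each original or final bit contributes at most $\ln2$. A payoff announced in a type 1 round has conditional mean $\sigma_t(p_t^*-p_t)$, so it contributes at most $(p_t^*-p_t)^2$. By Pinsker's inequality and Lemma 3, these terms and their type 2 counterparts total at most $K$ in expectation.

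Averaged over the public coins, the information is therefore $O(K+\ln(1/\theta))$. Lemma 5 bounds the divergence between the transcripts for $\vartheta=\theta$ and $\vartheta=0$ by $C\theta^2\omega(K+\ln(1/\theta))$. We finish by applying Pinsker's inequality to this bound and, on a private channel, to (5). ∎

### 5.4 Proof of the Lower Bounds

*Proof of Theorem 2.* Set $\varepsilon=cK^{-1/3}$ in (a) and $\varepsilon=c\sqrt{\ln K/K}$ in (b). We choose $c$ small and then $T_0$ large. Since $K\le T^{3/4}$, we have $\varepsilon\ge T^{-1/2}$. Suppose the expected SP-Regret is at most $\varepsilon T$ against every adversary, and set $\theta=8000\varepsilon$.

In (a), take $\gamma=2\theta$. The forecasts are exact, so Lemma 4 gives

$$
\mathbb E\sum_{t\in\mathrm{II}}(p_t+q_t)=\mathbb ES\le\gamma n/40.
$$

In (b), take $\gamma=\sqrt\varepsilon$. The inequality $h^2\le D$ implies $p_t\le2p_t^*+2\operatorname{kl}(p_t^*,p_t)$. By Lemmas 3 and 4,

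$$
\mathbb E\sum_{t\in\mathrm{II}}(p_t+q_t)\le800\varepsilon n+4K\le\gamma n/40.
$$

The last step holds because $\varepsilon$ is small, $K\le T^{3/4}$, and $\gamma n=\Omega(T^{13/16})$ for fixed $c$.

In both cases, Lemma 4 yields $\mathbb E|Z-2n-\vartheta n|\le\theta n/20$ for $\vartheta\in\{0,\theta\}$. Since $|\hat Z-Z|\le\theta n/8$, Markov's inequality gives $\Pr_0(\mathcal E)\le2/15$ and $\Pr_\theta(\mathcal E)\ge13/15$. Lemma 6 now implies, for an absolute constant $C'$,

$$
\text{(a)}\quad 1\le C'\varepsilon^3\big(K+\ln(1/\varepsilon)\big),\qquad\qquad
\text{(b)}\quad 1\le C'\varepsilon^2\Big(\frac K{\ln(1/\varepsilon)}+1\Big).
$$

In (a), the right side is at most $C'(c^3+c^2)$. In (b), we have $\ln(1/\varepsilon)\ge\frac14\ln K$, so it is at most $5C'c^2$. Both are contradictions for small $c$. ∎

### 5.5 Impossibility without Communication

When no bits are exchanged, even the weaker criterion in the bandit theorem of [1] cannot be met.

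**Theorem 3.** *Let $K=0$, $d_1,d_2\ge2$ and $T\ge T_0$. For every pair of strategies, even with vector feedback, some adaptive adversary forces*

$$
\Big|\,\mathbb E\Big[\sum_tA_t(i_t,j_t)-\operatorname{val}\Big(\sum_tA_t\Big)\Big]\Big|\ge cT.
$$

*Proof.* Suppose the left side is always at most $\varepsilon T$ for a small constant $\varepsilon$. Take $\theta=8000\varepsilon$ and $\gamma=2\theta$. The forecasts are exact because there are no messages. The proof of Lemma 4 applies with $|\mathbb E\Delta_l|$ in place of $\mathbb E|\Delta_l|$. It gives $\mathbb ES\le400\varepsilon n$ and $|\mathbb EZ-2n-\vartheta n|\le\theta n/20$. Hence $\mathbb EZ$ differs between $\vartheta=0$ and $\vartheta=\theta$.

On the other hand, consider player 1's observation, given the entire past and $i_t$. In a type 1 round, its law is determined by $\sigma_t$ and player 1's own history. In a type 2 round, it is one fair sign repeated twice. In a type 3 round, it is two independent fair signs, as we see by averaging (4) over $j$ and $s_2$. By induction, the law of player 1's own history does not depend on $\vartheta$. The same holds for player 2. So $\mathbb EZ$ does not depend on $\vartheta$, a contradiction. ∎

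## 6 Conclusion

The sharing of decisions assumed in [1] can be reduced greatly, but it cannot be removed. Over the stated ranges, average SP-Regret $\varepsilon$ costs $\Theta(\varepsilon^{-3})$ public bits under bandit feedback and $\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$ bits under vector feedback.

Two questions remain open. We have not optimized the dependence on $d_1$ and $d_2$. For bandit feedback with a private channel, our bounds differ by a factor of $\sqrt{\ln T/\ln K}$, which is unbounded when $K$ is subpolynomial in $T$.

## References

[1] A. Rivera Cardoso, H. Wang, H. Xu. The online saddle point problem and online convex optimization with knapsacks. arXiv:1806.08301.

[2] A. Rivera Cardoso, J. Abernethy, H. Wang, H. Xu. Competing against equilibria in zero-sum games with evolving payoffs. arXiv:1907.07723.

[3] M. Zhang, P. Zhao, H. Luo, Z.-H. Zhou. No-regret learning in time-varying zero-sum games. arXiv:2201.12736.

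[4] A. Vyas, B. Bullins. Online min-max optimization: From individual regrets to cumulative saddle points. arXiv:2602.10565.

[5] S. Hart, A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 2003.

[6] Y. Babichenko, A. Rubinstein. Communication complexity of approximate Nash equilibria. arXiv:1608.06580.

[7] S. Bubeck, Y. Li, Y. Peres, M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. *COLT*, 2020.

[8] C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688.

[9] A. Neyman, D. Okada. Repeated games with bounded entropy. *Games and Economic Behavior*, 2000.

[10] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[11] J. Liu. A few interactions improve distributed nonparametric estimation, optimally. *IEEE Transactions on Information Theory*, 2023.

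[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

[13] J. Håstad, A. Wigderson. The randomized communication complexity of set disjointness. *Theory of Computing*, 2007.
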